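\documentclass[10pt,a4paper]{amsart}
\usepackage[a4paper,total={14.5cm,24cm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\renewcommand{\P}{\mathcal P}
\newcommand{\KR}{\mathcal{KR}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[The Knothe--Rosenblatt distance as an intrinsic metric]{The Knothe--Rosenblatt distance as an intrinsic metric: a sharp threshold}
\author{Claude}
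\date{Autonomous unpublished manuscript}

\begin{abstract}
The adapted Wasserstein distance $\AW_p$ and the Knothe--Rosenblatt distance $\KR_p$ induce the same topology on laws of real-valued processes. We ask whether they give the same length to curves.

Consider the laws whose conditional densities $f$ satisfy $\E[\phi(f)]<\infty$, where $\phi$ is continuous and increasing. We show that the length metric induced by $\AW_p$ on this set is $\KR_p$ if $\int^\infty\phi(s)^{1-1/p}s^{-2}\,ds$ diverges, and is $\AW_p$ itself if the integral converges. For $p=2$, the answer is thus $\KR_2$ for conditional densities in $L_3$, and $\AW_2$ for conditional densities in $L_r$ with $r<3$. The convergent case rests on a construction in which two densities on the line pass through each other without ever overlapping. We also show that for $p>1$ the $\KR_p$-length of an arbitrary curve is either infinite or equal to its $\AW_p$-length.

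\medskip
\noindent{\it keywords: Knothe--Rosenblatt distance, adapted Wasserstein distance, length metric, continuity equation, Osgood condition}
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $N\ge2$ is the number of periods, $p\in[1,\infty)$, and $\lambda$ is Lebesgue measure on $(0,1)$. The space $\R^N$ carries the $\ell_p$-norm $|\cdot|_p$, and $\|\cdot\|_p$ is the associated $L_p$-norm. Elements of $\P_p(\R^N)$, the probabilities with finite $p$-th moment, are read as laws of real-valued processes. We write $x_{1:k}=(x_1,\dots,x_k)$ and use the words increasing and decreasing in the weak sense.

\subsection{Two distances with one topology}

For $\mu\in\P_p(\R^N)$ let $K^\mu_k(x_{1:k-1})$ be the conditional law of the $k$-th coordinate given the previous ones. A map is \emph{triangular} if its $k$-th component depends only on the first $k$ variables. The \emph{quantile process} of $\mu$ is the triangular map $Q^\mu\colon(0,1)^N\to\R^N$ for which $Q^\mu_k(u_{1:k-1},\cdot)$ is the quantile function of $K_k^\mu(Q^\mu_{1:k-1}(u))$. It pushes $\lambda^N$ to $\mu$.

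A coupling $(X,Y)$ of $\mu$ and $\nu$ is \emph{bicausal} if, for every $k$, the conditional laws of $X_k$ and $Y_k$ given $(X_{1:k-1},Y_{1:k-1})$ are $K^\mu_k(X_{1:k-1})$ and $K^\nu_k(Y_{1:k-1})$. The adapted Wasserstein distance and the Knothe--Rosenblatt distance are
\[
 \AW_p(\mu,\nu):=\min_{(X,Y)\text{ bicausal}}\|X-Y\|_p,
 \qquad
 \KR_p(\mu,\nu):=\|Q^\mu-Q^\nu\|_p .
\]
The second was introduced by Beiglb\"ock, Pammer and Posch \cite{BPP}. We use two of their results.
\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} We have $\AW_p\le\KR_p$, and the two metrics induce the same topology on $\P_p(\R^N)$ \cite[Theorem 1.4]{BPP}.
\item\label{K2} Quantile processes form a convex set. Hence $Q^{\mu_t}=(1-t)Q^\mu+tQ^\nu$ defines a $\KR_p$-geodesic, which is the only one from $\mu$ to $\nu$ if $p>1$ \cite[Theorem 1.7, Corollary 1.8]{BPP}. We call it the \emph{segment} from $\mu$ to $\nu$.
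\end{enumerate}
The values of the two metrics can be far apart. If $Z_1,Z_2$ are independent standard Gaussians and $\mu^\pm$ is the law of $(\varepsilon Z_1,\pm Z_1+Z_2)$, $\varepsilon>0$, then
\begin{equation}\label{eq:gauss}
 \AW_p(\mu^+,\mu^-)\le2\varepsilon\|Z_1\|_p,\qquad \KR_p(\mu^+,\mu^-)=2\|Z_1\|_p .
\end{equation}

\subsection{The intrinsic adapted Wasserstein distance}

A \emph{curve} is a continuous map $t\mapsto\mu_t$ from a compact interval to $\P_p(\R^N)$. By \ref{K1} both metrics have the same curves, so it is natural to compare the lengths they assign to them. As usual, the length for a metric $d$ is the supremum of $\sum_i d(\mu_{t_i},\mu_{t_{i+1}})$ over all partitions. The outcome depends on how strongly the conditional laws may concentrate.

\begin{definition}
Let $\phi\colon[0,\infty)\to[0,\infty)$ be continuous and increasing. We write $\P_p^\phi$ for the set of $\mu\in\P_p(\R^N)$ which satisfy, for every $k\le N$,
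\begin{equation}\label{eq:Ik}\tag{$\mathrm I_k$}
 K^\mu_k(x_{1:k-1})\text{ has a density }f_k(x_{1:k-1},\cdot)\text{ for $\mu$-a.e.\ $x$, and }\int\phi(f_k)\,d\mu<\infty .
\end{equation}
For $\mu,\nu\in\P_p^\phi$, the \emph{intrinsic distance} $\AW_p^\phi(\mu,\nu)$ is the infimum of the $\AW_p$-lengths of all curves in $\P_p^\phi$ from $\mu$ to $\nu$.
\end{definition}

The laws in \eqref{eq:gauss} belong to $\P_p^\phi$ for every $\phi$. Our main result identifies the intrinsic distance in all cases. The criterion is the Osgood-type condition
\begin{equation}\label{eq:Os}\tag{Os}
 \int_1^\infty\frac{\phi(s)^{1-1/p}}{s^2}\,ds=\infty ,
\end{equation}
which never holds for $p=1$.

\begin{theorem}\label{thm:main}
On $\P_p^\phi$ we have
\[
 \AW_p^\phi=\begin{cases}\KR_p&\text{if \eqref{eq:Os} holds},\\ \AW_p&\text{if \eqref{eq:Os} fails}.\end{cases}
\]
\end{theorem}

Thus $\KR_p$, which is defined through one particular coupling, can be recovered from $\AW_p$ without reference to the order of the real line. Moreover, no choice of $\phi$ produces a third metric.

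For $\phi(s)=s^{r-1}$, that is, for conditional densities in $L_r$, and for $p>1$, condition \eqref{eq:Os} reads
\[
 r\ \ge\ \frac{2p-1}{p-1}.
\]
For $p=2$ the critical exponent is $3$. On a finer scale, if $p=2$ and $\phi(s)=s^2/\log^a s$ for large $s$, then the intrinsic distance is $\KR_2$ for $a\le2$ and $\AW_2$ for $a>2$. On the set of all absolutely continuous laws ($\phi=0$) it is $\AW_p$.

\subsection{Lengths of curves and geodesics}

We prove more precise statements about individual curves. The first needs no regularity of the laws.

\begin{theorem}\label{thm:finite}
Let $p>1$. If a curve in $\P_p(\R^N)$ has finite $\KR_p$-length, then its $\AW_p$-length and its $\KR_p$-length are equal.
\end{theorem}

This fails for $p=1$, see Remark \ref{rem:p1}. For $p>1$ it leaves one way to get from $\mu$ to $\nu$ with $\AW_p$-length less than $\KR_p(\mu,\nu)$, namely along a curve of infinite $\KR_p$-length. Condition \eqref{eq:Os} excludes such shortcuts.

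\begin{theorem}\label{thm:rigid}
Assume \eqref{eq:Os}. Let $(\mu_t)$ be a curve such that each $\mu_t$ satisfies \eqref{eq:Ik} for all $k<N$. Then its $\AW_p$-length and its $\KR_p$-length are equal.
\end{theorem}

The integrals in \eqref{eq:Ik} are only required to be finite for each $t$. They need not be bounded, or even integrable, in $t$.

\begin{remark}
For $N=p=2$, Theorem \ref{thm:rigid} covers every curve of laws with bounded densities on $\R^2$. Indeed, if the density of $\mu$ is at most $C$, then its first marginal satisfies $\int f_1^3\,dx_1\le12C^2\int x_2^2\,d\mu$.
\end{remark}

\begin{corollary}\label{cor:geo}
Assume \eqref{eq:Os} and let $\mu,\nu\in\P_p^\phi$. There is an $\AW_p$-geodesic from $\mu$ to $\nu$ inside $\P_p^\phi$ if and only if $\AW_p(\mu,\nu)=\KR_p(\mu,\nu)$. In that case the segment is the only such geodesic.
\end{corollary}

\subsection{Crossing without overlap}

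The cheap coupling in \eqref{eq:gauss} reverses the order of the first coordinate. A curve which follows it has to move particles with different futures past each other. If such particles overlap on a set of positive mass, then the first coordinate no longer distinguishes their futures, and the curve jumps in the adapted topology.

For absolutely continuous laws on the line one might expect overlap to be unavoidable. Proposition \ref{prop:swap} shows that it can be avoided as soon as \eqref{eq:Os} fails. Two adjacent blocks of mass can then exchange places along a path of finite length, while they remain mutually singular and keep admissible densities at every instant. This leads to the second half of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:flex}
Assume that \eqref{eq:Os} fails. For all $\mu,\nu\in\P_p(\R^N)$ and $\varepsilon>0$ there is a curve $(\mu_t)_{t\in[0,1]}$ from $\mu$ to $\nu$ of $\AW_p$-length at most $\AW_p(\mu,\nu)+\varepsilon$ such that $\mu_t\in\P_p^\phi$ for all $t\in(0,1)$.
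\end{theorem}

In particular, $(\P_p(\R^N),\AW_p)$ is a length space.

\subsection{Literature}

The completion of $(\P_p(\R^N),\AW_p)$ is the space of filtered processes of Bartl, Beiglb\"ock and Pammer \cite{BBP}. It is geodesic, but its geodesics may leave $\P_p(\R^N)$. Acciaio, Kr\v sek, Pammer and Rodrigues \cite{AKPR} represent absolutely continuous curves in the completion by flows of adapted processes and derive a Benamou--Brenier formula. By \cite[Theorem 3.1]{BPP}, $\AW_p$ and $\KR_p$ are equivalent up to a constant on laws with uniformly Lipschitz kernels. They are equal under monotonicity assumptions on the kernels, see \cite{Ru,BBLZ}.

The closest precursor of our results is due to Gunasingam and Wong \cite[Corollary 4.6, Proposition 5.3]{GW}. They show that $\AW_2$ and $\KR_2$ agree locally on non-degenerate Gaussian laws, and deduce that $\AW_2$ is not a Riemannian distance there. This contains the Gaussian case of Theorem \ref{thm:rigid} for $p=2$. Geodesics between non-degenerate Gaussian laws can degenerate, see \cite[Remark 2.7]{ABGHP}, and Corollary \ref{cor:geo} is a general form of this effect. Triangular velocity fields appear in the dynamic description of Knothe--Rosenblatt maps in \cite{BHNZ} and in the formal tangent space of \cite{SZ}. The conditional gradient used in Lemma \ref{lem:velocity} is known from sensitivity analysis \cite{BW}.

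For a curve generated by a Lipschitz triangular velocity field, it is elementary that the flow preserves conditional quantiles. The velocity of a general rectifiable curve is only $p$-integrable, and the threshold arises from this lack of regularity. For bounded fields on the line with densities bounded above and below, uniqueness for the continuity equation is studied in \cite{Gu}. Our proof of Theorem \ref{thm:rigid} uses Lipschitz truncation with maximal functions in the spirit of \cite{AF,CDL}. Divergence conditions similar to \eqref{eq:Os} occur for Jacobians of Orlicz--Sobolev maps \cite{KKMOZ}. Rearrangements on infinitely many scales are a familiar source of counterexamples for transport equations in dimension at least two \cite{De,BCK}.

\subsection{Organisation of the paper}

Section \ref{sec:prep} attaches a unique triangular velocity to each $\AW_p$-Lipschitz curve and proves Theorem \ref{thm:finite}. Section \ref{sec:rigid} proves Theorem \ref{thm:rigid} and Corollary \ref{cor:geo}. Section \ref{sec:flex} contains the crossing construction and the proofs of Theorems \ref{thm:flex} and \ref{thm:main}.

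\section{Preparations}\label{sec:prep}

\subsection{Setting and notation}

For $p>1$ let $q:=p/(p-1)$. Replacing $\phi$ by $1+\phi$ affects neither \eqref{eq:Ik} nor \eqref{eq:Os}, so we assume $\phi\ge1$. Put
\[
 G(r):=\phi(1/r)\quad(r>0),\qquad G(0):=\infty,\qquad g:=G^{1/q}.
\]
These functions are decreasing. For $p>1$, condition \eqref{eq:Os} is equivalent to $\int_0^1g(r)\,dr=\infty$.

Let $h\colon(0,1)\to\R$ be increasing. Then $h_\#\lambda$ has a density $f$ if and only if $h'>0$ a.e., and in this case $f\circ h=1/h'$ a.e. Indeed, sufficiency follows from the bound $\int_{h^{-1}(B)}h'\le|B|$ for Borel sets $B$. Necessity and the formula follow by differentiating $F\circ h=\id$, where $F$ is the distribution function. Consequently,
\begin{equation}\label{eq:IkQ}
 \mu\text{ satisfies \eqref{eq:Ik}}\iff\int G(\partial_kQ^\mu_k)\,d\lambda^N<\infty ,
\end{equation}
where $\partial_k$ is the a.e.\ derivative in $u_k$. Since $G$ is decreasing,
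\begin{equation}\label{eq:Gsum}
 G((1-t)a+tb)\le G(a)+G(b),\qquad a,b\ge0,\ t\in[0,1].
\end{equation}
Hence $\P^\phi_p$ contains the segment between any two of its elements.

Given a curve $(\mu_t)_{t\in[0,1]}$, we write $Q^t:=Q^{\mu_t}$ and $\bar\mu(dt,dx):=dt\,\mu_t(dx)$. A curve of finite length can be reparametrized with constant speed. If $(\mu_t)$ is $\AW_p$-Lipschitz, its metric speed $|\dot\mu_t|:=\lim_{s\to t}\AW_p(\mu_s,\mu_t)/|s-t|$ exists a.e.\ and integrates to its $\AW_p$-length, see \cite[Section 1.1]{AGS}.

Let $p>1$. A curve $(Z^t)$ in an $L_p$-space is of \emph{class $AC^p$} if $\|Z^t-Z^s\|_p\le\int_s^tw$ for some $w\in L_p(\lambda)$ and all $s<t$. By reflexivity it is then the integral of its a.e.\ derivative. So it has a jointly measurable version with
\begin{equation}\label{eq:ACversion}
 Z^t(u)=Z^0(u)+\int_0^t\dot Z^s(u)\,ds\quad\text{for all }t,u,\qquad\int_0^1\|\dot Z^s\|_p^p\,ds<\infty .
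\end{equation}

\subsection{The triangular velocity}

In this subsection $p>1$. A \emph{triangular velocity} of a curve $(\mu_t)_{t\in[0,1]}$ is a Borel field $v\in L_p(\bar\mu;\R^N)$ of the form $v_k=v_k(t,x_{1:k})$ which solves the continuity equation
\begin{equation}\label{eq:CE}
 \int(\partial_t\xi+v\cdot\nabla\xi)\,d\bar\mu=0,\qquad\xi\in C_c^\infty((0,1)\times\R^N).
\end{equation}
By a cut-off in $x$, \eqref{eq:CE} extends to bounded smooth $\xi$ with bounded first derivatives which vanish for $t$ near $0$ and $1$. In particular, $v_{1:k}$ is a triangular velocity for the laws of the first $k$ coordinates.

\begin{lemma}\label{lem:velocity}
A curve has at most one triangular velocity, up to $\bar\mu$-null sets. An $\AW_p$-Lipschitz curve has one, and it satisfies
\[
 \int|v|_p^p\,d\bar\mu\le\int_0^1|\dot\mu_t|^p\,dt .
\]
\end{lemma}

\begin{proof}
Let $v,w$ be triangular velocities whose first $k-1$ components agree. For $\eta\in C_c^\infty((0,1)\times\R^k)$, testing with $\xi=\int_{-\infty}^{x_k}\eta(t,x_{1:k-1},y)\,dy$ gives $\int\eta\,(v_k-w_k)\,d\bar\mu=0$. As $v_k-w_k$ depends only on $(t,x_{1:k})$, it vanishes a.e. Uniqueness follows by induction.

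For existence we adapt the duality argument of \cite[Theorem 8.3.1]{AGS}. For $\xi\in C_c^\infty((0,1)\times\R^N)$ let $D\xi$ be the triangular field with components $(D\xi)_k:=\E_{\bar\mu}[\partial_k\xi\mid t,x_{1:k}]$, and put
\[
 \Lambda(\xi):=-\int\partial_t\xi\,d\bar\mu
 =\lim_{h\downarrow0}\frac1h\int_0^{1-h}\!\!\int\xi(t,\cdot)\,d(\mu_{t+h}-\mu_t)\,dt .
\]
Let $(X,Y)$ be an optimal bicausal coupling of $\mu_t$ and $\mu_{t+h}$. Bicausality implies that $X$ and $Y_{1:k}$ are conditionally independent given $X_{1:k}$. Hence, for a.e.\ $t$,
\[
 \E[\nabla\xi(t,X)\cdot(Y-X)]=\E[D\xi(t,X)\cdot(Y-X)] .
\]
The first-order Taylor remainder of $\xi(t,\cdot)$ is at most $C|Y-X|_p^{p\wedge2}$, and its expectation is $o(h)$ uniformly in $t$. Therefore
\[
 \Big|\int\xi(t,\cdot)\,d(\mu_{t+h}-\mu_t)\Big|\le\|D\xi(t,\cdot)\|_{L_q(\mu_t)}\,\AW_p(\mu_t,\mu_{t+h})+o(h),
\]
where the $L_q$-norm is formed with $|\cdot|_q$. By dominated convergence and H\"older's inequality,
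\[
 |\Lambda(\xi)|\le\Big(\int_0^1|\dot\mu_t|^p\,dt\Big)^{1/p}\|D\xi\|_{L_q(\bar\mu)} .
\]
The dual of the space of triangular fields in $L_q(\bar\mu)$ is the space of triangular fields in $L_p(\bar\mu)$. So the Hahn--Banach theorem yields a triangular $v$ with the asserted bound and $\Lambda(\xi)=\int v\cdot D\xi\,d\bar\mu=\int v\cdot\nabla\xi\,d\bar\mu$.
\end{proof}

If the quantile process moves in an absolutely continuous way, then it moves with this velocity. Some care is needed because the kernels may have atoms.

\begin{lemma}\label{lem:Qdot}
Let $v$ be a triangular velocity of $(\mu_t)$, and assume that $t\mapsto Q^t_{1:k}$ is of class $AC^p$. Then $\dot Q^t_j(u)=v_j(t,Q^t_{1:j}(u))$ for a.e.\ $(t,u)$ and all $j\le k$.
\end{lemma}

\begin{proof}
We use the version \eqref{eq:ACversion}. Fix $j\le k$, let $(\tau,U)\sim\lambda^{1+j}$, and put $Z:=(\tau,Q^\tau_{1:j}(U))$. Let $U'$ be a conditionally independent copy of $U$ given $Z$.

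Given $Z=(t,x)$, the vector $U$ is uniform on the box $\prod_{i\le j}[F_i(x_i-),F_i(x_i)]$. Here $F_i$ is the distribution function of $K_i^{\mu_t}(x_{1:i-1})$, and degenerate sides carry Dirac masses. Thus, given $(\tau,U)$, the vector $U'$ agrees with $U$ in some coordinates and has a density in the others. For $S\subseteq\{1,\dots,j\}$ let $\sigma_S$ be the joint law of $U$ and of the vector obtained from $U$ by resampling the coordinates in $S$ independently from $\lambda$. Then the law of $(\tau,U,U')$ is absolutely continuous with respect to $\lambda\otimes\sum_S\sigma_S$.

Two absolutely continuous functions have the same derivative a.e.\ on the set where they agree. By Fubini's theorem, the set
\[
 \{(t,u,u'):Q^t_j(u)=Q^t_j(u'),\ \dot Q^t_j(u)\ne\dot Q^t_j(u')\}
\]
is therefore null for $\lambda\otimes\sum_S\sigma_S$. Since $Q_j^\tau(U)=Q_j^\tau(U')$ a.s., we get $\dot Q_j^\tau(U)=\dot Q_j^\tau(U')$ a.s. This means that $\dot Q^\tau_j(U)=w_j(Z)$ for a Borel function $w_j$.

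By the chain rule, $(w_1,\dots,w_k)$ is a triangular velocity for the laws of the first $k$ coordinates. The uniqueness part of Lemma \ref{lem:velocity} gives $w_j=v_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Parametrize the curve on $[0,1]$ with constant $\KR_p$-speed. Then $t\mapsto Q^t$ is Lipschitz in $L_p$. By \ref{K1} the curve is $\AW_p$-Lipschitz, with $|\dot\mu_t|\le\|\dot Q^t\|_p$ a.e. Lemmas \ref{lem:velocity} and \ref{lem:Qdot} give
\[
 \int_0^1\|\dot Q^t\|_p^p\,dt=\int|v|_p^p\,d\bar\mu\le\int_0^1|\dot\mu_t|^p\,dt .
\]
So the two speeds agree a.e., and the lengths are equal.
\end{proof}

\section{Under the Osgood condition the two lengths agree}\label{sec:rigid}

In this section we assume \eqref{eq:Os}. Then $p>1$ and $\phi$ is unbounded, so $G\colon[0,\infty)\to[1,\infty]$ is continuous. The main step is to show that particles moving with the triangular velocity keep their conditional ranks. We first do this under a uniform bound along the curve, and then remove the bound by a category argument.

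\subsection{Minimal slopes}

For an increasing $h\colon(0,1)\to\R$ let
\[
 m_h(u):=\inf_{0<a<u<b<1}\frac{h(b)-h(a)}{b-a}.
\]
By monotonicity, the infimum does not change if $a,b$ are restricted to a dense set. If $h$ is continuous at $u$, then
\begin{equation}\label{eq:slope}
 m_h(u)\,|u-u'|\le|h(u)-h(u')|\qquad\text{for all }u'\in(0,1).
\end{equation}
For $\mu\in\P_p(\R^N)$ let $m^\mu_k(u_{1:k}):=m_h(u_k)$ with $h=Q^\mu_k(u_{1:k-1},\cdot)$, and define
\[
 \cE(\mu):=\sum_{k<N}\int G(2m_k^\mu)\,d\lambda^k .
\]
If $\cE(\mu)<\infty$, then $m^\mu_k>0$ a.e.\ for $k<N$, so these kernels are a.s.\ atomless.

\begin{lemma}\label{lem:E}
The functional $\cE$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\mu$ satisfies \eqref{eq:Ik} for all $k<N$, then $\cE(\mu)<\infty$.
\item $\cE$ is lower semicontinuous for $\KR_p$.
\item On the segment from $\mu$ to $\nu$ we have $\cE\le\cE(\mu)+\cE(\nu)$.
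\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{2m_h<r\}$ is the union of the intervals $(a,b)$ with $h(b)-h(a)<r(b-a)/2$. On at least half of each such interval we have $h'<r$. Every compact subset of the union is covered by finitely many of these intervals with overlap at most two. Hence $\lambda(2m_h<r)\le4\lambda(h'<r)$. The sets $\{G>y\}$ have the form $[0,r)$, so $\int G(2m_h)\le4\int G(h')$. Now use \eqref{eq:IkQ}.

(b) Let $\mu_n\to\mu$. Passing to a subsequence, we may assume that $\cE(\mu_n)$ tends to its lower limit and that $Q^{\mu_n}\to Q^\mu$ a.e. For a.e.\ $u_{1:k-1}$, the $k$-th components then converge on a dense set of $u_k$. Thus $\limsup_nm_k^{\mu_n}\le m^\mu_k$ a.e. As $G$ is continuous and decreasing, Fatou's lemma gives the claim.

(c) The map $h\mapsto m_h(u)$ is concave, so this follows from \eqref{eq:Gsum}.
\end{proof}

\subsection{Conservation of ranks}

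The divergence of $\int_0^1g$ enters through the following criterion for a function to be constant.

\begin{lemma}\label{lem:osgood}
Let $R,a,H\colon(0,1)\to[0,\infty)$ be measurable with $\int G(a)\,d\lambda<\infty$ and $H\in L_p(\lambda)$. Suppose that
\[
 a(t)\,|R(t)-R(s)|\le\Delta(s,t)\qquad\text{for a.e.\ }(s,t),
\]
where, for a.e.\ $s$, we have $\Delta(s,t)\le H(s)|t-s|$ for all $t$ and $\Delta(s,t)=o(|t-s|)$ as $t\to s$. Then $R$ is a.e.\ constant.
\end{lemma}

\begin{proof}
Note that $a>0$ a.e. Let $a_*$ be the increasing rearrangement of $a$, and $H^*$ the decreasing rearrangement of $H$. For $\theta\in(0,\frac12)$ put
\[
 A_\theta:=\{a\ge a_*(\theta)\}\cap\{H\le H^*(\theta)\},\qquad L_\theta:=H^*(\theta)/a_*(\theta).
\]
Then $\lambda(A_\theta)\ge1-2\theta$, and $|R(t)-R(s)|\le L_\theta|t-s|$ for a.e.\ $(s,t)\in A_\theta^2$. By averaging, this inequality holds whenever $s$ and $t$ are Lebesgue points of $R1_{A_\theta}$ and density points of $A_\theta$ lying in $A_\theta$. So $R$ agrees a.e.\ on $A_\theta$ with an $L_\theta$-Lipschitz function $R_\theta\colon[0,1]\to\R$.

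For a.e.\ $s\in A_\theta$ we have $|R_\theta(t)-R_\theta(s)|\le\Delta(s,t)/a_*(\theta)$ for a.e.\ $t\in A_\theta$. Hence $R_\theta'=0$ a.e.\ on $A_\theta$, and the oscillation of $R_\theta$ is at most $2\theta L_\theta$. As $\theta\downarrow0$, the sets $A_\theta$ increase to a set of full measure. It thus suffices to show that $\liminf_{\theta\downarrow0}\theta L_\theta=0$.

Otherwise there are $C,\theta_0>0$ such that
\[
 0<a_*(\theta)\le C\theta H^*(\theta)\le r(\theta):=C\int_0^\theta H^*,\qquad0<\theta\le\theta_0 .
\]
Since $g$ is decreasing, a change of variables and H\"older's inequality give
\[
 \int_0^{r(\theta_0)}g=C\int_0^{\theta_0}g(r(\theta))H^*(\theta)\,d\theta
 \le C\int_0^1g(a_*)H^*\le C\Big(\int G(a)\Big)^{1/q}\|H\|_p<\infty .
\]
This contradicts \eqref{eq:Os}.
\end{proof}

\begin{proposition}\label{prop:uniform}
Let $(\mu_t)$ be $L$-Lipschitz for $\AW_p$, with $\sup_t\cE(\mu_t)<\infty$. Then $(\mu_t)$ is $L$-Lipschitz for $\KR_p$.
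\end{proposition}

\begin{proof}
After restricting and rescaling, it suffices to show $\KR_p(\mu_0,\mu_1)\le L$ for a curve on $[0,1]$. Let $v$ be its triangular velocity, so that $\int|v|_p^p\,d\bar\mu\le L^p$.

We apply the superposition principle \cite[Theorem 8.2.1]{AGS}. It states that if a weakly continuous curve solves \eqref{eq:CE} with $v\in L_p(\bar\mu)$, then there is a process $(X^t)_{t\in[0,1]}$ with absolutely continuous paths such that
\[
 X^t\sim\mu_t\ \text{ for all }t,\qquad\dot X^t=v(t,X^t)\ \text{ for a.e.\ $t$, a.s.}
\]
In particular, $t\mapsto X^t$ is of class $AC^p$. We prove the following by induction on $k=0,\dots,N-1$, the case $k=0$ being empty:
\begin{equation}\label{eq:Hk}\tag{$\mathrm H_k$}
 \text{there is }U_{1:k}\sim\lambda^k\text{ such that, for every $t$, }X^t_{1:k}=Q^t_{1:k}(U_{1:k})\text{ a.s.}
\end{equation}

\emph{Step 1: the next quantile function is absolutely continuous in $t$.}
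Let $k\le N$ and assume $(\mathrm H_{k-1})$. Write $W:=U_{1:k-1}$ and $Y^t:=X^t_k$. The first $k-1$ kernels of $\mu_t$ are atomless, so $W$ and $X^t_{1:k-1}$ generate the same $\sigma$-field up to null sets. Hence the law of $Y^t$ given $W$ has quantile function $Q^t_k(W,\cdot)$. Optimality of the quantile coupling on $\R$, applied conditionally on $W$, yields
\begin{equation}\label{eq:contraction}
 \|Q^t_k-Q^s_k\|_p\le\|X_k^t-X_k^s\|_p,\qquad s,t\in[0,1].
\end{equation}
Together with $(\mathrm H_{k-1})$, this shows that $t\mapsto Q^t_{1:k}$ is of class $AC^p$. By Lemma \ref{lem:Qdot},
\begin{equation}\label{eq:samevelocity}
 \dot Q^t_k(u)=v_k(t,Q^t_{1:k}(u))\qquad\text{for a.e.\ }(t,u).
\end{equation}

\emph{Step 2: an inequality for the ranks.}
Now let $k<N$, and define the conditional rank $R^t:=\lambda\{u_k:Q^t_k(W,u_k)\le Y^t\}$. The $k$-th kernel is atomless, so for every $t$,
\begin{equation}\label{eq:rank}
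 (W,R^t)\sim\lambda^k\qquad\text{and}\qquad Y^t=Q^t_k(W,R^t)\ \text{ a.s.}
\end{equation}
We use two jointly measurable versions of $Q_k^t$. One is \eqref{eq:ACversion}. The other is its essential supremum over smaller values of $u_k$, which is increasing in $u_k$ and gives a jointly measurable version of $m_k^{\mu_t}$. By \eqref{eq:rank}, for fixed $s,t$ the two versions agree a.s.\ at $(W,R^s)$ and at $(W,R^t)$. Also, $R^t$ is a.s.\ a continuity point of the increasing version. So \eqref{eq:slope} gives, almost surely,
\begin{align*}
 m_k^{\mu_t}(W,R^t)\,|R^t-R^s|&\le|Q^t_k(W,R^t)-Q^t_k(W,R^s)|\\
 &=\big|(Y^t-Y^s)-\big(Q^t_k(W,R^s)-Q^s_k(W,R^s)\big)\big| .
\end{align*}
By Fubini's theorem, almost surely $a(t)|R^t-R^s|\le\Delta(s,t)$ for a.e.\ $(s,t)$, where
\[
 a(t):=2m_k^{\mu_t}(W,R^t),\qquad
 \Delta(s,t):=2\Big|\int_s^t\big(\dot Y^r-\dot Q^r_k(W,R^s)\big)\,dr\Big| .
\]

\emph{Step 3: the ranks are constant.}
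We verify the other hypotheses of Lemma \ref{lem:osgood}. By \eqref{eq:rank}, the point $(s,W,R^s)$ has law $\lambda^{1+k}$ under $ds\otimes\mathbb P$. This has three consequences.

First, $\E\int_0^1G(a(t))\,dt\le\sup_t\cE(\mu_t)<\infty$.

Second, let $M$ be the uncentred Hardy--Littlewood maximal operator in the curve parameter, and put
\[
 H(s):=2(M\dot Y)(s)+2(M\dot Q_k)(s,W,R^s).
\]
Then $\Delta(s,t)\le H(s)|t-s|$. Since $M$ is bounded on $L_p$, we have $\E\int_0^1H^p<\infty$.

Third, for a.e.\ $(s,\omega)$, the point $s$ is a Lebesgue point of $r\mapsto\dot Y^r$ and of $r\mapsto\dot Q_k^r(W,R^s)$. By \eqref{eq:samevelocity}, both functions take the value $v_k(s,X^s_{1:k})$ there. Hence $\Delta(s,t)=o(|t-s|)$.

Lemma \ref{lem:osgood} therefore applies to almost every path. It shows that $R^t=U_k:=\int_0^1R^s\,ds$ a.s., for a.e.\ $t$. By \eqref{eq:rank}, we have $U_{1:k}\sim\lambda^k$ and $X^t_k=Q^t_k(U_{1:k})$ a.s., for a.e.\ $t$. Both sides are $L_p$-continuous in $t$, so \eqref{eq:Hk} follows.

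The induction is complete, and \eqref{eq:contraction} now holds for all $k\le N$. Summing over $k$ gives $\KR_p^p(\mu_0,\mu_1)\le\|X^1-X^0\|_p^p\le\int|v|_p^p\,d\bar\mu\le L^p$.
\end{proof}

\subsection{Removing the uniform bound}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
By \ref{K1} we may assume that the $\AW_p$-length $\ell$ is finite and positive. Parametrize the curve by $\AW_p$-arclength on $[0,\ell]$. Call an interval \emph{good} if the curve is $1$-Lipschitz for $\KR_p$ on it. We have to show that $[0,\ell]$ is good.

The union of two intersecting good intervals is good. The closure of a good interval is good as well, because the curve is $\KR_p$-continuous by \ref{K1}. Let $\Sigma$ be the set of points of $(0,\ell)$ which have no good neighbourhood. It is relatively closed. By compactness, each component of $(0,\ell)\setminus\Sigma$ is good, and so is its closure. Thus $\Sigma$ has no isolated points, and it suffices to show that $\Sigma$ is empty.

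Suppose that it is not. By Lemma \ref{lem:E}(a),(b), the sets $\{t\in\Sigma:\cE(\mu_t)\le n\}$ are closed in $\Sigma$ and cover it. By Baire's theorem one of them has non-empty interior in $\Sigma$. So there are $n$ and points $a<c<b$ of $\Sigma$ such that $\cE(\mu_t)\le n$ on $\Sigma\cap[a,b]$.

On each component $(s,t)$ of $[a,b]\setminus\Sigma$, replace the curve by the segment from $\mu_s$ to $\mu_t$, run at constant speed. Its $\KR_p$-speed is at most $1$, as $[s,t]$ is good. The new curve is $1$-Lipschitz for $\AW_p$ on $\Sigma\cap[a,b]$ and on the closure of each component, hence on $[a,b]$. Along it we have $\cE\le2n$ by Lemma \ref{lem:E}(c). By Proposition \ref{prop:uniform}, it is $1$-Lipschitz for $\KR_p$.

The original curve agrees with the new one on $\Sigma\cap[a,b]$. It is therefore $1$-Lipschitz for $\KR_p$ on this set, and also on the closure of each component. So $[a,b]$ is good, which contradicts $c\in\Sigma$.
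\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:geo}]
By Theorem \ref{thm:rigid}, an $\AW_p$-geodesic in $\P^\phi_p$ from $\mu$ to $\nu$ has $\KR_p$-length $\AW_p(\mu,\nu)\le\KR_p(\mu,\nu)$. Hence the distances agree and the curve is a $\KR_p$-geodesic. By \ref{K2} it is the segment. Conversely, if the distances agree, then the segment lies in $\P_p^\phi$ and has $\AW_p$-length at most $\AW_p(\mu,\nu)$.
\end{proof}

\section{Without the Osgood condition mass can cross}\label{sec:flex}

In this section we assume that \eqref{eq:Os} fails. A Borel map is called \emph{a.e.\ injective} if it is injective on a Borel set of full measure. Such a map has a Borel left inverse on that set.

\subsection{Exchanging two intervals}

\begin{proposition}\label{prop:swap}
There is a Lipschitz curve $(\Theta^t)_{t\in[0,1]}$ in $L_p(\lambda)$ of maps with values in $[0,1]$ such that
\begin{enumerate}[label=(\alph*)]
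\item $\Theta^0(u)=u$ and $\Theta^1(u)=u+\frac12\bmod1$;
\item every $\Theta^t$ is a.e.\ injective;
\item every $\Theta^t_\#\lambda$ has a density $\rho_t$, and $\sup_t\int\phi(c\rho_t)\rho_t\,dx<\infty$ for each $c>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $p=1$, let $\Theta^t$ exchange $(0,\frac t2)$ and $(\frac12,\frac{1+t}2)$ by translation and fix all other points. Then $\rho_t=1$ and $\|\Theta^t-\Theta^s\|_1=|t-s|/2$.

Now let $p>1$, so that $\int_0^1g<\infty$. We work on $[0,1)$ with half-open intervals. The curve will have the form $h^t\circ\sigma^t$. The measure-preserving map $\sigma^t$ prescribes the order of the particles, and the increasing map $h^t$ compresses them where their order is changing.

\emph{Step 1: weights.}
The function $\gamma(r):=\sum_{j\ge0}4^{-j}g(2^{-j}r)$ on $(0,1]$ is decreasing, at least $1$, and integrable. It satisfies
\begin{equation}\label{eq:dilate}
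 G(r/c)\le4^{jq}\gamma(r)^q\qquad\text{for }0<c\le2^j .
\end{equation}
Put $b:=\int_0^1\gamma^{-q/p}$, and define $1=r_0>r_1>\dots$ by $\int_0^{r_n}\gamma^{-q/p}=2^{-n}b$. Then $r_n\to0$. Let $\varepsilon_n:=r_n-r_{n+1}$. H\"older's inequality and the monotonicity of $\gamma$ give, respectively,
\[
 \varepsilon_n^p\le(2^{-n-1}b)^{p-1}\int_{r_{n+1}}^{r_n}\gamma,
 \qquad
 2^{-n-1}b\,\gamma(r_n)^q\le\int_{r_{n+1}}^{r_n}\gamma^{q-q/p}=\int_{r_{n+1}}^{r_n}\gamma .
\]
Summing and using \eqref{eq:dilate}, we obtain
\begin{equation}\label{eq:weights}
 \sum_n2^{n(p-1)}\varepsilon_n^p<\infty,\qquad\sum_n2^{-n}G(r_n/c)<\infty\quad\text{for every }c>0 .
\end{equation}

\emph{Step 2: the order of the particles.}
For an interval $J$, let $\tau_J$ exchange the two halves of $J$ by translation and fix all other points. Let $J^l,J^m,J^r$ be the left, middle and right subintervals of $J$ of length $|J|/2$. Successive exchanges in $J^m,J^l,J^r,J^m$ rearrange the quarters of $J$ as
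\[
 \mathsf{ABCD}\to\mathsf{ACBD}\to\mathsf{CABD}\to\mathsf{CADB}\to\mathsf{CDAB},
\]
so their composition is $\tau_J$. Define intervals $J_{n,i}$ of length $2^{-n}$, for $0\le i<4^n$, by $J_{0,0}:=[0,1)$ and
\[
 (J_{n+1,4i},\,J_{n+1,4i+1},\,J_{n+1,4i+2},\,J_{n+1,4i+3}):=(J_{n,i}^m,\,J_{n,i}^l,\,J_{n,i}^r,\,J_{n,i}^m).
\]
Set $J_{n,-1}=J_{n,4^n}:=\emptyset$. For $0\le i\le4^n$ let $\sigma_{n,i}:=\tau_{J_{n,i-1}}\circ\dots\circ\tau_{J_{n,0}}$, with $\sigma_{n,0}=\id$. These maps are measure-preserving bijections, and $\sigma_{n+1,4i}=\sigma_{n,i}$.

Fix $t\in[0,1]$ and put $i_n:=\lfloor4^nt\rfloor$. For $l\ge n$, the map $\sigma_{l,i_l}$ is $\sigma_{n,i_n}$ followed by exchanges inside $J_{n,i_n}$. So it equals $\sigma_{n,i_n}$ outside a set of measure at most $2^{-n}$ which does not depend on $l$. Hence $\sigma_{l,i_l}(u)$ is eventually constant for a.e.\ $u$. The limit $\sigma^t$ preserves $\lambda$ and is injective on the set where the sequence stabilizes. We have $\sigma^t=\sigma_{n,i}$ for $t=i4^{-n}$. In particular $\sigma^0=\id$ and $\sigma^1=\tau_{[0,1)}$. Moreover, for $t\in[i4^{-n},(i+1)4^{-n}]$ and a.e.\ $u$,
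\begin{equation}\label{eq:order}
 \sigma^t(u)\text{ and }\sigma_{n,i}(u)\text{ are equal or both lie in }J_{n,i}.
\end{equation}

\emph{Step 3: compression.}
For $0\le i\le4^n$, let $P_{n,i}$ send each connected component of $J_{n,i-1}\cup J_{n,i}$ to its left endpoint and fix all other points. This map is increasing, and $0\le u-P_{n,i}(u)\le2^{1-n}$. Put $P^t_n:=P_{n,i}$ for $t=i4^{-n}$, and interpolate affinely in $t$. Since $\sum_n\varepsilon_n=1$, the function
\[
 h^t:=\sum_{n\ge0}\varepsilon_nP^t_n
\]
is increasing with values in $[0,1]$.

Let $t\in[i4^{-n},(i+1)4^{-n}]$. Then $P_n^t$ is the identity outside the set $B_n^t:=J_{n,i-1}\cup J_{n,i}\cup J_{n,i+1}$, which has measure at most $3\cdot2^{-n}$. (At a grid point, either admissible $i$ may be used.) Both $P_{n,i}$ and $P_{n,i+1}$ are constant on $J_{n,i}$, and hence so is $P^t_n$. By \eqref{eq:order},
\[
 Z_n^t:=P_n^t\circ\sigma^t=P_n^t\circ\sigma_{n,i}\qquad\text{a.e.}
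\]
This holds on the closed parameter interval, so $t\mapsto Z_n^t$ is continuous and piecewise affine in $L_p$. Away from the grid points,
\[
 |\dot Z_n^t|\le2^{n+1}1_{A_n^t},\qquad\text{where }A_n^t:=\sigma_{n,i}^{-1}(B_n^t),\quad\lambda(A^t_n)\le3\cdot2^{-n}.
\]

\emph{Step 4: the speed.}
Put $a_n:=2^{n+1}\varepsilon_n$ for $n\ge0$, and $a_n:=0$ for $n<0$. Fix an integer $l$ and a parameter $t$ which is not a grid point. Let $\kappa(u)$ be the largest $n\le l$ with $u\in A_n^t$; it exists because $A_0^t=[0,1)$. Then
\[
 \Big|\sum_{n\le l}\varepsilon_n\dot Z^t_n\Big|\le\sum_{j\ge0}a_{\kappa-j},
 \qquad
 \|a_{\kappa-j}\|_p^p=\sum_{n\ge0}a_n^p\,\lambda(\kappa=n+j)\le3\cdot2^{-j}\sum_{n\ge0}2^{-n}a_n^p .
\]
The last series converges by \eqref{eq:weights}. By Minkowski's inequality, the curves $t\mapsto\sum_{n\le l}\varepsilon_nZ^t_n$ are Lipschitz in $L_p$ with a constant independent of $l$. Hence their limit $t\mapsto h^t\circ\sigma^t$ is Lipschitz.

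\emph{Step 5: the densities.}
Let $C_n^t:=\bigcup_{l\ge n}B^t_l$. These sets decrease, $C_0^t=[0,1)$, and $\lambda(C_n^t)\le6\cdot2^{-n}$. Since all $P_l^t$ are increasing,
\begin{equation}\label{eq:lower}
 (h^t)'\ge\sum_{l\ge n}\varepsilon_l=r_n\qquad\text{a.e.\ outside }C^t_n .
\end{equation}
So $(h^t)'>0$ a.e., and $h^t$ is strictly increasing. Thus $h^t\circ\sigma^t$ is a.e.\ injective, and its law $h^t_\#\lambda$ has a density $\rho_t$. Splitting $[0,1)$ into the sets $C_n^t\setminus C^t_{n+1}$ gives
\[
 \int\phi(c\rho_t)\rho_t\,dx=\int G\big((h^t)'/c\big)\,d\lambda\le\sum_{n\ge0}6\cdot2^{-n}G(r_{n+1}/c).
\]
The right-hand side is finite by \eqref{eq:weights} and does not depend on $t$.

It remains to correct the endpoints. We first move affinely from $\id$ to $h^0$, then follow $h^t\circ\sigma^t$, and finally move affinely from $h^1\circ\sigma^1$ to $\sigma^1$. Since $r_n\le1$, the bound \eqref{eq:lower} also holds for convex combinations of $h^t$ and $\id$. So (b) and (c) hold on the added pieces as well. Rescaling the parameter gives $\Theta$.
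\end{proof}

\subsection{Moving finite trees}

Let $U\sim\lambda^N$. We say that a triangular $S\in L_p(\lambda^N;\R^N)$ \emph{represents} $\mu$ if, for every $k$, the law of $S_k(U)$ given $U_{1:k-1}$ is $K^\mu_k(S_{1:k-1}(U))$. We call $S$ \emph{faithful} if every $S_{1:k}\colon(0,1)^k\to\R^k$ is a.e.\ injective. A faithful map represents its own law, because $U_{1:k}$ and $S_{1:k}(U)$ then generate the same $\sigma$-field up to null sets. The next lemma is well known, cf.\ \cite{BPS}.

\begin{lemma}\label{lem:rep}
If $S$ and $T$ represent $\mu$ and $\nu$, then $\AW_p(\mu,\nu)\le\|S-T\|_p$. For all $\mu,\nu\in\P_p(\R^N)$ there are representing maps for which equality holds.
\end{lemma}

\begin{proof}
By the tower property, $(S(U),T(U))$ is bicausal. Conversely, take an optimal bicausal coupling, and write each of its successive $\R^2$-valued kernels as a measurable function of the past and of one uniform variable $u_k$. This defines $(S_k,T_k)$ recursively. Bicausality says that $S$ and $T$ represent $\mu$ and $\nu$.
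\end{proof}

In particular, an $L_p$-continuous curve of faithful maps induces a curve of laws whose $\AW_p$-length is at most its $L_p$-length.

Fix an integer $n\ge2$. A \emph{node} is an element of $\{0,\dots,n-1\}^k$ with $1\le k\le N$. Two nodes of the same length are \emph{siblings} if they differ exactly in their last entry. For a real family $z=(z_\alpha)$ indexed by the nodes and $\delta\ge0$, define
\[
 S^{z,\delta}_k(u):=z_{(\lfloor nu_1\rfloor,\dots,\lfloor nu_k\rfloor)}+\delta\{nu_k\},
\]
where $\{\cdot\}$ is the fractional part. For $\delta>0$, call $z$ \emph{$\delta$-separated} if $|z_\alpha-z_\beta|\ge\delta$ for all siblings $\alpha,\beta$. Then $S^{z,\delta}$ is faithful, and the conditional densities of its law take only the values $0$ and $1/(n\delta)$.

\begin{lemma}\label{lem:trees}
For a dense set of pairs $(x,y)$ there are $C,\delta_0>0$ with the following property. For $0<\delta<\delta_0$, the families $x,y$ are $\delta$-separated, and $S^{x,\delta}$ is joined to $S^{y,\delta}$ by an $L_p$-continuous curve of faithful maps, with laws in $\P^\phi_p$, whose $L_p$-length is at most $\|S^{x,0}-S^{y,0}\|_p+C\delta$.
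\end{lemma}

\begin{proof}
Let $z(t):=(1-t)x+ty$. We say that siblings $\alpha,\beta$ \emph{collide} at $t$ if $z_\alpha(t)=z_\beta(t)$. If two different pairs $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$ collide at the same $t$, then
\[
 (x_\alpha-x_\beta)(y_{\alpha'}-y_{\beta'})-(x_{\alpha'}-x_{\beta'})(y_\alpha-y_\beta)=0 .
\]
The left-hand side is a non-zero polynomial in $(x,y)$. So for a dense set of $(x,y)$ there is no collision at $t\in\{0,1\}$, and no two collisions are simultaneous. Fix such a pair. There are finitely many collisions, since each pair of siblings collides at most once. Constants below may depend on $n,x,y$, but not on $\delta$.

For small $\delta$, the family $z(t)$ is $\delta$-separated outside disjoint intervals $(t^-,t^+)\subseteq(0,1)$ of length $O(\delta)$, one around each collision. On $[t^-,t^+]$, all pairs of siblings other than the colliding one stay a fixed positive distance apart. We label the colliding pair so that
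\[
 z_\beta(t^-)=z_\alpha(t^-)+\delta,\qquad z_\alpha(t^+)=z_\beta(t^+)+\delta .
\]
Outside these intervals we follow $S^{z(t),\delta}$, which contributes length at most $\|S^{x,0}-S^{y,0}\|_p$. Each interval is replaced by two moves.

Let $k$ be the length of $\alpha$ and $\beta$. In the first move we start from $S^{z(t^-),\delta}$ and change only its $k$-th component, and only where $(\lfloor nu_1\rfloor,\dots,\lfloor nu_k\rfloor)$ equals $\alpha$ or $\beta$. There we use, respectively,
\[
 z_\alpha(t^-)+2\delta\,\Theta^s\Big(\frac{\{nu_k\}}2\Big)\quad\text{and}\quad
 z_\alpha(t^-)+2\delta\,\Theta^s\Big(\frac{1+\{nu_k\}}2\Big),\qquad s\in[0,1].
\]
These values lie in an interval of length $2\delta$ which the other siblings do not occupy. So the maps are faithful by Proposition \ref{prop:swap}(b). On that interval the conditional density is $(n\delta)^{-1}\rho_s$, composed with an affine change of variable. So the laws belong to $\P^\phi_p$ by Proposition \ref{prop:swap}(c). The move has length $O(\delta)$. It ends at $S^{z',\delta}$, where $z'$ is $z(t^-)$ with the entries at $\alpha$ and $\beta$ exchanged.

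In the second move we go affinely from $z'$ to $z(t^+)$. Along the way, $z_\alpha-z_\beta=\delta$ and all entries stay within $O(\delta)$ of $z(t^-)$. Hence the families are $\delta$-separated for small $\delta$, and this move also has length $O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flex}]
By \ref{K1} there is $\eta\in(0,\varepsilon/6)$ such that the $\AW_p$-balls of radius $\eta$ around $\mu$ and $\nu$ lie in the respective $\KR_p$-balls of radius $\varepsilon/4$. Let $S,T$ represent $\mu,\nu$ with $\|S-T\|_p=\AW_p(\mu,\nu)$.

Step functions are dense in $L_p$. So we can choose $n$ and a pair $(x,y)$ as in Lemma \ref{lem:trees} with
\[
 \|S-S^{x,0}\|_p<\eta,\qquad\|T-S^{y,0}\|_p<\eta .
\]
Take $\delta\in(0,\delta_0)$ so small that $C\delta<\eta$ and that these two inequalities also hold for $S^{x,\delta}$ and $S^{y,\delta}$. Let $\mu',\nu'$ be the laws of the latter maps. By Lemmas \ref{lem:rep} and \ref{lem:trees}, they are joined by a curve in $\P_p^\phi$ of $\AW_p$-length at most $\AW_p(\mu,\nu)+3\eta$.

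Lemma \ref{lem:rep} also gives $\AW_p(\mu,\mu')<\eta$. Hence the segment from $\mu$ to $\mu'$ has length at most $\varepsilon/4$ in both metrics. At parameter $t>0$ its quantile process satisfies $\partial_kQ_k\ge tn\delta$ a.e., so the law lies in $\P_p^\phi$ by \eqref{eq:IkQ}. The same applies to $\nu$ and $\nu'$. Concatenating the three curves proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mu,\nu\in\P_p^\phi$. The segment between them lies in $\P_p^\phi$, so
\[
 \AW_p(\mu,\nu)\le\AW_p^\phi(\mu,\nu)\le\KR_p(\mu,\nu).
\]
If \eqref{eq:Os} holds, Theorem \ref{thm:rigid} gives equality on the right. If it fails, Theorem \ref{thm:flex} gives equality on the left.
\end{proof}

\begin{remark}
For $\mu,\nu\in\P_p^\phi$, the integrals in \eqref{eq:Ik} are bounded along the segment and along each curve constructed above. This follows from \eqref{eq:Gsum} and Proposition \ref{prop:swap}(c). So Theorem \ref{thm:main} remains true if the definition of $\AW_p^\phi$ admits only curves along which these integrals are bounded.
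\end{remark}

\begin{remark}\label{rem:p1}
Theorem \ref{thm:finite} fails for $p=1$. Let $\Theta^t$ be the measure-preserving involutions from the first paragraph of the proof of Proposition \ref{prop:swap}. Let $\mu_t$ be the law of the faithful map $u\mapsto(\Theta^t(u_1),1_{\{u_1>1/2\}}+u_2)$. Then $\AW_1(\mu_s,\mu_t)\le|t-s|/2$. The quantile process is $Q^t(u)=(u_1,1_{\{\Theta^t(u_1)>1/2\}}+u_2)$, so $\KR_1(\mu_s,\mu_t)=|t-s|$.
\end{remark}

\end{document}
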